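# The Variance Price of Predictive-Variance Constraints in Partially Observed Linear-Quadratic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The risk-constrained Linear Quadratic (LQ) regulator limits the one-step predictive variance of the state penalty, in order to protect the state from extreme events. We show that, under partial observations, this constraint can force the opposite outcome, and we determine by how much. We give a stable three-state plant with bounded i.i.d. noise whose uncontrolled state penalty has variance at most $16$. For small $\epsilon$ and horizons $N\ge\epsilon^{-2}$, every causal controller with predictive variance at most $\epsilon$ per step has true variance at least of order $\epsilon^4 4^{1/\epsilon}$ per step. This order is attained. On the same plant, the optimal controller with risk multiplier $\mu$ keeps the moments of the state bounded only up to order $2+\Theta(\mu^{-1/2})$ as $\mu\to\infty$. We then prove two matching guarantees for every stabilizable and detectable plant with bounded noise: i) the optimal controller keeps moments of order $2+c/\sqrt{1+\mu}$ bounded, uniformly in the horizon; ii) any controller can be modified to keep the state of size $O(T)$, at a loss proportional to $1/\log T$. Neither guarantee can be improved beyond constants.

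## I. Introduction

A risk-aware controller gives up some average performance in exchange for protection against rare, large excursions. Tsiamis, Kalogerias, Chamon, Ribeiro and Pappas [1] proposed a tractable way to make this exchange, by constraining the variance of the state penalty given the information available one step earlier. For fully observed systems with i.i.d. noise having four moments, their optimal controller is affine and is stable for every tuning. The formulation was extended to partial observations in [2], where stability was proved for fully observed systems and for Gaussian ones. In both cases the gains are deterministic, so the state is an affine function of independent noise variables. How much protection remains when the observations are partial and the noise is not Gaussian?

To see what can go wrong, let a fair sign $\xi_t=\pm1$ disturb two penalized states, whose next values are
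$$s_{t+1}=u_t+\xi_t\qquad\text{and}\qquad s_t-2\xi_t .$$
The sum of their squares depends on $\xi_t$ only through $2\xi_t(u_t-2s_t)$. Suppose that a noisy sensor identifies $\xi_t$ in advance three times out of four, and is inconclusive otherwise. After an inconclusive reading, the penalty is predictable only if $u_t\approx 2s_t$. A run of $k$ such readings has probability $4^{-k}$ and multiplies the state by about $2^k$. Each step of this excursion is foreseen one step ahead, so the constraint charges almost nothing for it.

We show that no controller avoids this effect, and that its severity is the worst possible under bounded noise. Our contributions are the following.

**–A Lower Bound for All Controllers.** For the above plant, the least true variance compatible with a small predictive variance $\epsilon$ is $\Theta(\epsilon^4 4^{1/\epsilon})$ per step, for horizons $N\ge\epsilon^{-2}$ (Theorem 1). The lower bound covers nonlinear and history-dependent controllers, whatever their LQ cost.

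**–The Sharp Moment Index.** For the same plant, we compute exactly the order at which the moments of the optimal closed loop cease to be bounded. It is $2+\Theta(\mu^{-1/2})$ for large $\mu$ (Theorem 2). Conversely, every stabilizable and detectable plant with bounded noise retains moments of order $2+c/\sqrt{1+\mu}$ (Theorem 3).

**–An Optimal Repair.** For every such plant, any controller can be converted into one with bounded state. The loss decays like the inverse logarithm of the bound (Theorem 4), and this estimate is sharp (Corollary 1).

***Related Work:*** The closest work is [2], which characterizes the partially observed optimal controller through a filtered Riccati equation with random coefficients. Its stability results do not cover the general non-Gaussian case. Koumpis et al. [3] recover deterministic, stabilizing gains by conditioning on the hidden state, which changes the risk measure. Other extensions treat average costs [4] and temporally coupled penalties [5]. The true variance of the return under a given state feedback is studied in [6]. To our knowledge, these works give neither a lower bound for all feasible controllers nor the dependence of the closed-loop moments on the multiplier.

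Several ingredients are classical. Minimum-variance control can cancel unstable zeros [7], random linear recursions produce power laws [8], and such laws have been observed in adaptive control [9]. Theorem 3 is an analogue of Meyers' higher-integrability estimate for elliptic equations [10]. Its proof adapts the nonlinear test functions of Iwaniec and Sbordone [11] and the exponential weights of Combes and Thomas [12] to causal trajectories. Theorem 4 uses a logarithmic cutoff, in the spirit of Lipschitz truncation [13]. Our proofs do not rely on the results of these papers.

***Notation:*** A prime denotes transposition, $|\cdot|$ is the Euclidean norm, and $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$. We write $a\lesssim b$ if $a\le cb$ for a constant $c$ that depends only on the system matrices, the penalties, $x_0$ and the noise bound. Such constants never depend on time, the horizon, the policy, or the parameters $\epsilon,\mu,\eta,T$.

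## II. Risk-Constrained LQ Formulation

Consider the system
$$x_{t+1}=Ax_t+Bu_t+w_{t+1},\qquad y_t=Cx_t+v_t,\tag{1}$$
with deterministic $x_0$. Let $\mathcal F_0$ be trivial, and let $\mathcal F_t$ be generated by $y_1,\dots,y_t$. The effect of past inputs can be subtracted from the outputs, so $\mathcal F_t$ is the same for all causal controllers. A *policy* is a sequence $u=(u_0,\dots,u_{N-1})$ in which $u_t$ is square-integrable and $\mathcal F_t$-measurable.

**Assumption 1 (Bounded Noise).** *The pairs $(w_t,v_t)$ are i.i.d. and bounded.*

**Assumption 2 (LQ).** *We have $Q\succeq0$ and $R\succ0$. The pair $(A,B)$ is stabilizable, and $(A,Q^{1/2})$ and $(A,C)$ are detectable.*

Following [1], [2], the cost and the risk of a policy are
$$J(u)=\mathbb E\Big\{\sum_{t=0}^{N}x_t'Qx_t+\sum_{t=0}^{N-1}u_t'Ru_t\Big\},\qquad J_R(u)=\sum_{t=1}^N\mathbb E\,\mathrm{Var}(x_t'Qx_t\mid\mathcal F_{t-1}).$$
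With a budget of $\epsilon$ per step, the problem is
$$\min_u\ J(u)\quad\text{s.t.}\quad J_R(u)\le\epsilon N.\tag{2}$$
We compare this budget with the *true variance* per step,
$$V(u)=\frac1N\sum_{t=1}^N\mathrm{Var}(x_t'Qx_t).$$

To describe policies, let $\hat x_t=\mathbb E(x_t\mid\mathcal F_{t-1})$ and $f_t=(\hat x_{t+1},u_t)$. Let $\mathcal Z$ be the space of square-integrable sequences $z_t=(\chi_{t+1},\alpha_t)$, $0\le t<N$, such that $z_t$ is $\mathcal F_t$-measurable and
$$\chi_{t+1}=A\chi_t+B\alpha_t,\qquad\chi_0=0.$$
The following is a version of the quadratic reformulation in [1], [2]. It is proved in the Appendix.

**Proposition 1 (Quadratic Reformulation).** *Let Assumptions 1 and 2 hold.*

1. *There is a reference policy $u^\circ$ with $|x_t^\circ|+|f_t^\circ|\lesssim1$. The map $u\mapsto z=f-f^\circ$ is a bijection from policies onto $\mathcal Z$, and $x_t=x_t^\circ+\chi_t$.*
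2. *Each of $J$ and $J_R$ has the form $\Psi(f)=\Psi_0+\sum_t\mathbb E|\Lambda_tf_t+\beta_t|^2$. Here $\Psi_0\ge0$ and the random coefficients $\Lambda_t,\beta_t$ do not depend on the policy, and $\|\Lambda_t\|+|\beta_t|\lesssim1$.*
3. *For $\mu\ge0$, the Lagrangian $J+\mu J_R$ has a unique minimizer $u^\mu$. The corresponding $z$ satisfies*
$$\sum_t\mathbb E\,\varphi_t'(H_tz_t+b_t)=0\quad\text{for all }\varphi\in\mathcal Z,\tag{3}$$
*where $H_t\succeq\mathrm{diag}(Q,R)$ is symmetric and $\|H_t\|+|b_t|\lesssim1+\mu$.*

The policy $u^\mu$ is the unique solution of (2) for the budget $\epsilon N=J_R(u^\mu)$. We measure the tails of its closed loop by the *moment index*
$$\kappa(\mu)=\sup\Big\{p\ge1:\ \sup_N\max_{t\le N}\mathbb E|x_t|^p<\infty\ \text{ under }u^\mu\Big\}.$$

## III. Lower Bounds

We first realize the motivating example in the form (1). We then bound the variance of every feasible policy (Theorem 1), and compute the moment index of the optimal one (Theorem 2).

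### A. The Plant

Let $\xi_t$, $t\ge1$, be fair signs and let $\nu_t$ be uniform on $[-4/3,4/3]$, all mutually independent. Take $Q=I$, $R=1$, $x_0=0$ and
$$x_{t+1}=\begin{bmatrix}0&0&0\\1&0&0\\-2&1&0\end{bmatrix}x_t+\begin{bmatrix}0\\1\\0\end{bmatrix}u_t+\begin{bmatrix}\xi_{t+1}\\0\\0\end{bmatrix},\qquad y_t=x_t+\begin{bmatrix}\nu_t\\0\\0\end{bmatrix}.\tag{4}$$
The noise is bounded and $A$ is nilpotent, so both assumptions hold. Write $s_t$ for the second coordinate of $x_t$, and set $\xi_t=0$ for $t\le0$. Then
$$x_{t+1}=(\xi_{t+1},\ u_t+\xi_t,\ s_t-2\xi_t).\tag{5}$$
Under $u=0$, we have $|x_t|^2\in\{3,11\}$ for $t\ge3$, and the earlier penalties are constant. Hence $V(0)\le16$.

Let $o_t=\xi_t+\nu_t$, so that $\mathcal F_t=\sigma(o_1,\dots,o_t,\xi_1,\dots,\xi_{t-1})$. Let $\theta_t=\mathbf 1\{|o_t|\le1/3\}$ indicate an inconclusive reading, with $\theta_t=0$ for $t\le0$. For $t\ge1$ we have $\mathbb P(\theta_t=1)=1/4$. If $\theta_t=0$, then $\xi_t$ is the sign of $o_t$. If $\theta_t=1$, then $\xi_t$ is still a fair sign given $\mathcal F_t$. Define
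$$r_t=\theta_t(u_t-2s_t),\qquad I_{t,n}=\theta_t\theta_{t+1}\cdots\theta_n .$$

**Lemma 1 (Risk of the Plant).** *For plant (4) and any policy,*
$$J_R(u)=4\sum_{n=1}^{N-1}\mathbb E r_n^2,\qquad \theta_ns_{n+1}=2\theta_ns_n+r_n+\theta_n\xi_n.\tag{6}$$
*For each $n$, the variables $e_{t,n}=2^{n-t+1}\xi_tI_{t,n}$, $1\le t\le n$, are orthonormal.*

*Proof.* By (5),
$$|x_{t+1}|^2=1+5\xi_t^2+u_t^2+s_t^2+2\xi_t(u_t-2s_t).\tag{7}$$
Here $\xi_t^2$ is deterministic, $u_t$ and $s_t$ are $\mathcal F_t$-measurable, and $\mathrm{Var}(\xi_t\mid\mathcal F_t)=\theta_t$. This gives the first identity. The second follows from $s_{n+1}=u_n+\xi_n$. Orthonormality follows from independence over time, $\mathbb E\theta_t=1/4$ and $\mathbb E\theta_t\xi_t=0$. ∎

### B. The Price of Predictability

**Theorem 1 (Variance of Feasible Policies).** *Consider plant (4). There is an $\epsilon_0>0$ such that the following hold for all $0<\epsilon\le\epsilon_0$ and $N\ge\epsilon^{-2}$.*

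1. *Every policy with $J_R(u)\le\epsilon N$ satisfies*
$$V(u)\gtrsim\epsilon^4\,4^{1/\epsilon},\qquad\max_t\operatorname{ess\,sup}|x_t|\gtrsim\epsilon\,2^{1/\epsilon}.$$
2. *Some policy with $J_R(u)\le\epsilon N$ satisfies*
$$V(u)\lesssim\epsilon^4\,4^{1/\epsilon},\qquad|x_t|\lesssim\epsilon\,2^{1/\epsilon},\qquad J(u)\lesssim N/\epsilon .$$

*Proof.* We prove part 1) in four steps. The first shows that the state must be large on long runs of inconclusive readings. The next two rule out policies that hide these excursions by keeping the penalty large at all times.

By (6), fewer than $16\epsilon N$ indices have $\mathbb Er_n^2>1/64$. We may therefore fix an integer $n_*\in[N-1-16\epsilon N,\ N-1]$ with $\mathbb Er_{n_*}^2\le1/64$. Set
$$k=\lfloor1/\epsilon\rfloor-18,\qquad N_0=n_*-k.$$
Since $k+1\le1/\epsilon\le\epsilon N$, we have $N_0\ge(1-17\epsilon)N$. We take $\epsilon_0\le1/34$, so that $k\ge2$ and $N_0\ge N/2$.

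*Step a) A disturbance cannot be removed in $k$ steps.* For $t\ge1$, $j\ge0$ and $t+j\le N-1$, define
$$a_{t,j}=2^{-j}\,\mathbb E(s_{t+j+1}\xi_t\mid I_{t,t+j}=1)=2^{j+2}\,\mathbb E(s_{t+j+1}\xi_tI_{t,t+j}).$$
Because $\mathbb E(\theta_t\xi_t\mid\mathcal F_t)=0$, we have $a_{t,0}=1$. For $j\ge1$, put $n=t+j$ and multiply the second identity in (6) by $\xi_tI_{t,n-1}$. The pair $(\theta_n,\xi_n)$ is independent of $(s_n,\xi_t,I_{t,n-1})$, so taking expectations gives
$$a_{t,j}-a_{t,j-1}=\mathbb E(2r_ne_{t,n}).$$
Apply Bessel's inequality to $2r_n$ for each $n$, and then Cauchy–Schwarz in $j$:
$$\epsilon N\ge J_R(u)\ge\sum_{t=1}^{N_0}\sum_{j=1}^k(a_{t,j}-a_{t,j-1})^2\ge\frac1k\sum_{t=1}^{N_0}(1-a_{t,k})^2 .$$
Let $\bar a$ be the average of $a_{t,k}$ over $1\le t\le N_0$. Then
$$(1-\bar a)^2\le\frac{k\epsilon N}{N_0}\le\frac{1-18\epsilon}{1-17\epsilon}\le1-\epsilon ,$$
so $\bar a\ge\epsilon/2$. For some $t$ we thus have $\operatorname{ess\,sup}|s_{t+k+1}|\ge2^k\epsilon/2$, which is the second bound of part 1).

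Let $X_n=|x_n|^2$ have mean $m_n$ and standard deviation $\sigma_n$. We may assume that every $\sigma_n$ is finite. For any event $G$ of positive probability, Cauchy–Schwarz gives
$$|\mathbb E(X_n\mid G)-m_n|\le\sigma_n/\sqrt{\mathbb P(G)}.\tag{8}$$
Take $G=\{I_{t,t+k}=1\}$ and $n=t+k+1$. Then $\mathbb P(G)=4^{-(k+1)}$ and $\mathbb E(X_n\mid G)\ge4^ka_{t,k}^2$. Summing (8) over $t\le N_0$ yields
$$4^{k-1}\epsilon^2N_0\le\sum_{n=2}^{n_*+1}m_n+2^{k+1}\sum_{n=1}^N\sigma_n.\tag{9}$$

*Step b) Large means must keep growing.* Let $2\le n\le N-1$. On the event $\{I_{n-1,n}=1\}$, which has probability $1/16$, equations (5) and (6) give
$$x_{n+1}-2x_n=(\xi_{n+1}-2\xi_n,\ \ r_n+\xi_n,\ \ r_{n-1}+5\xi_{n-1}-2\xi_n).$$
Moreover, $2X_n\le X_{n+1}+|x_{n+1}-2x_n|^2$ always holds. Conditioning on this event and using (8), we get
$$2m_n-m_{n+1}\lesssim1+\sigma_n+\sigma_{n+1}+\mathbb Er_{n-1}^2+\mathbb Er_n^2 .$$
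Sum over $2\le n\le n_*$ and use $J_R(u)\le N$:
$$\sum_{n=2}^{n_*+1}m_n\lesssim m_{n_*+1}+N+\sum_{n=1}^N\sigma_n.\tag{10}$$

*Step c) The last mean is controlled by its variance.* Put $n=n_*$. Consider the transformation that flips $\xi_{n-1}$ whenever $\theta_{n-1}=1$, and leaves all readings $o_t$ and all other signs unchanged. It preserves the probability law, and it does not change $u_{n-1}$ or any $\theta_t$. Denote transformed variables by a tilde. By Chebyshev's inequality, the event
$$G=\{I_{n-1,n}=1,\ |r_n|\le1,\ |\tilde r_n|\le1\}$$
has probability at least $1/16-2/64=1/32$. On $G$, equation (7) reads
$$X_{n+1}=6+(2s_n+r_n)^2+s_n^2+2\xi_nr_n,$$
and likewise for $\tilde X_{n+1}$. Also, $\{s_n,\tilde s_n\}=\{u_{n-1}+1,u_{n-1}-1\}$.

Let $U=|u_{n-1}|$. On $G$ we have $X_{n+1}\lesssim1+U^2$. If $U\ge1$, we also have
$$|X_{n+1}-\tilde X_{n+1}|\ge(2U+1)^2+(U+1)^2-(2U-1)^2-(U-1)^2-4\ge8U .$$
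Hence $X_{n+1}\lesssim1+(X_{n+1}-\tilde X_{n+1})^2$ on $G$. The two variables have the same law, so $\mathbb E(X_{n+1}-\tilde X_{n+1})^2\le4\sigma_{n+1}^2$. Together with (8), this gives
$$m_{n_*+1}\lesssim1+\sigma_{n_*+1}^2.\tag{11}$$

*Step d) Conclusion.* Write $V=V(u)$. We have $\sum_n\sigma_n\le N\sqrt V$ and $\sigma_{n_*+1}^2\le NV$. Combining (9)–(11) and dividing by $N$,
$$4^k\epsilon^2\lesssim1+2^k\sqrt V+V .$$
The left side tends to infinity as $\epsilon\to0$, so the constant term can be absorbed if $\epsilon_0$ is small. Then either $2^k\sqrt V\gtrsim4^k\epsilon^2$ or $V\gtrsim4^k\epsilon^2$. In both cases $V\gtrsim4^k\epsilon^4$, which proves part 1).

For part 2), let $k=\lceil1/\epsilon\rceil$ and choose
$$u_n=-(1-\theta_n)\xi_n+\sum_{j=1}^{k}2^j\Big(1-\frac jk\Big)\xi_{n-j}I_{n-j,n}.$$
This input is $\mathcal F_n$-measurable. Direct substitution gives
$$s_{n+1}=\sum_{j=0}^{k}2^j\Big(1-\frac jk\Big)\xi_{n-j}I_{n-j,n},\qquad r_n=-\frac1k\sum_{j=1}^k2^j\xi_{n-j}I_{n-j,n}.$$
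By orthonormality, $4\mathbb Er_n^2\le1/k\le\epsilon$ and $\mathbb Es_{n+1}^2\le k/4$. By the triangle inequality,
$$\|s_{n+1}\|_4\le\sum_{j=0}^k2^{j/2}\,\frac{k-j}k\lesssim\frac{2^{k/2}}k,\qquad|s_{n+1}|\le\sum_{j=0}^k2^j\,\frac{k-j}k\lesssim\frac{2^k}k.$$
The claims follow, since $|x_{n+1}|+|u_n|\lesssim1+|s_n|+|s_{n+1}|$ and $\mathrm{Var}(|x_n|^2)\le\mathbb E|x_n|^4$. ∎

### C. Tails of the Optimal Controller

The policy in part 2) ends its excursions after about $1/\epsilon$ steps. The solution of (2) does not end them at all, so its variance can be unbounded in the horizon.

**Theorem 2 (Exact Moment Index).** *Consider plant (4). For $\mu>0$, let*
$$g=2-\frac{12}{3+\sqrt{9+48\mu}}.$$
*Then $\kappa(\mu)=\infty$ for $\mu\le3/2$. For $\mu>3/2$,*
$$\kappa(\mu)=\frac{\ln4}{\ln g},\qquad\text{so that}\qquad\kappa(\mu)=2+\frac{\sqrt3}{\ln2}\,\mu^{-1/2}+O(\mu^{-1})\quad\text{as }\mu\to\infty.$$
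*If $\mu>3+9\sqrt2/4\approx6.18$, then under $u^\mu$ the mean of $|x_t|^2$ is bounded uniformly in $t$ and $N$, while its variance grows exponentially in $t$.*

*Proof.* By (6), (7) and $\mathbb E\xi_ts_t=0$, the Lagrangian equals a constant plus
$$\mathbb E\sum_{t=0}^{N-1}\big\{2u_t^2+s_t^2+2\xi_tu_t+4\mu\theta_t(u_t-2s_t)^2\big\}.$$
We claim that the optimal cost-to-go from time $t\ge1$, given the noise up to time $t-1$, is $(S_t-2)s_t^2$ plus a constant. This holds at $t=N$ with $S_N=2$. If it holds at $t+1$, then $u_t$ minimizes
$$S_{t+1}u^2+2(S_{t+1}-1)(1-\theta_t)\xi_tu+4\mu\theta_t(u-2s_t)^2.$$

If $\theta_t=0$, the minimizer is $-(1-1/S_{t+1})\xi_t$ and the minimum is a constant. If $\theta_t=1$, the minimizer is $g_ts_t$ and the minimum is $2g_tS_{t+1}s_t^2$, where $g_t=8\mu/(S_{t+1}+4\mu)$. Averaging over $\theta_t$ proves the claim, with
$$S_t=3+\frac{4\mu S_{t+1}}{S_{t+1}+4\mu}.$$
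At $t=0$ the minimizer is $u_0=0$. The closed loop is therefore
$$s_{t+1}=\theta_tg_ts_t+\Big(\theta_t+\frac{1-\theta_t}{S_{t+1}}\Big)\xi_t,\qquad s_1=0.\tag{12}$$

The map $S_{t+1}\mapsto S_t$ is an increasing contraction of $[2,\infty)$. Its fixed point is $S=(3+\sqrt{9+48\mu})/2$, and $8\mu/(S+4\mu)=2-6/S=g$. Hence $g_t\ge g$, and $g_t-g$ decays geometrically in $N-t$. Any product of $j$ consecutive gains thus lies in $[g^j,c_\mu g^j]$, where $c_\mu$ depends only on $\mu$.

Unrolling (12) and applying Minkowski's inequality gives, for $p\ge1$,
$$\|s_t\|_p\le c_\mu\sum_{j\ge0}(g\,4^{-1/p})^j,$$
which is finite if $g^p<4$. Conversely, $\mathbb E(s_{n+1}\xi_1\mid I_{1,n}=1)=g_2\cdots g_n\ge g^{n-1}$. By Jensen's inequality,
$$\mathbb E|s_{n+1}|^p\ge\tfrac14\,(g^p/4)^{n-1},\qquad1\le n\le N-1.$$
Finally, $g<2$ always, $g>1$ exactly when $\mu>3/2$, and $g>\sqrt2$ exactly when $\mu>3+9\sqrt2/4$. All claims now follow from (5) and the expansion $g=2-\sqrt{3/\mu}+O(1/\mu)$. ∎

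**Remark 1** (*Full observations with dependent noise*). Let $\iota$ map $\{-1,0,1\}$ to three distinct unit vectors in $\mathbb R^2$. Replace the first coordinate of $x_t$, $t\ge1$, by $\iota((1-\theta_t)\xi_t)$, and let the whole state be observed. This gives a four-state linear system with the bounded noise
$$w_{t+1}=\big(\iota((1-\theta_{t+1})\xi_{t+1}),\ \xi_t,\ -2\xi_t\big),$$
which is 1-dependent. The penalty (7) is unchanged, and the proofs above use $o_t$ only through $(1-\theta_t)\xi_t$. Theorems 1 and 2 therefore hold for this system too. The same effects thus arise in the fully observed setting of [1] once independence is weakened to 1-dependence.

## IV. Matching Guarantees for Every Plant

We now return to the general system (1), under Assumptions 1 and 2. Both results of this section multiply a trajectory by a weight that depends on its own size. The product violates the dynamics, so we first show how to correct it causally.

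### A. Reweighting a Trajectory

Fix $K$ and $\Gamma$ such that $A+BK$ and $A-\Gamma Q^{1/2}$ are stable. Fix $\lambda\in(0,1)$ such that the $j$-th powers of both matrices have norm $\lesssim\lambda^{4j}$. For $z\in\mathcal Z$, define
$$h_t=(\chi_{t+1}'Q\chi_{t+1}+\alpha_t'R\alpha_t)^{1/2},\qquad M_t=\max\{\lambda M_{t-1},h_t\},\qquad M_{-1}=0.$$
The *envelope* $M_t$ is $\mathcal F_t$-measurable, and $M_i\le\lambda^{-(t-i)}M_t$ for $i\le t$.

**Lemma 2 (Causal Reweighting).** *Let $z\in\mathcal Z$. Then $|z_t|\lesssim M_t$. Moreover, for any bounded adapted scalar sequence $\omega_t$, there is a $\varphi\in\mathcal Z$ with*
$$|\varphi_t-\omega_tz_t|\lesssim\sum_{i=1}^t\lambda^{4(t-i)}\,|\omega_i-\omega_{i-1}|\,M_{i-1}.\tag{13}$$

*Proof.* Write $\chi_{t+1}=(A-\Gamma Q^{1/2})\chi_t+(\Gamma Q^{1/2}\chi_t+B\alpha_t)$. The last bracket has norm $\lesssim M_{t-1}+M_t\lesssim M_t$. Hence $|\chi_{t+1}|\lesssim\sum_{i\le t}\lambda^{4(t-i)}M_i\lesssim M_t$. Also, $|\alpha_t|\lesssim M_t$ because $R\succ0$.

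Next, set $d_0=d_1=0$ and
$$d_{t+1}=(A+BK)d_t+(\omega_t-\omega_{t-1})A\chi_t,\qquad t\ge1.$$
Define the $\mathcal F_t$-measurable vector $\varphi_t=\omega_tz_t-(d_{t+1},Kd_t)$. With $\omega_{-1}=0$, we have
$$\omega_t\chi_{t+1}-d_{t+1}=A(\omega_{t-1}\chi_t-d_t)+B(\omega_t\alpha_t-Kd_t),$$
so $\varphi\in\mathcal Z$. Unrolling the recursion for $d$ and using $|\chi_i|\lesssim M_{i-1}$ gives (13). ∎

In (13), the change of weight multiplies the *previous* envelope. A sudden increase of the trajectory changes the weight substantially, but the previous envelope is then relatively small. This is what gives the sharp rates below.

### B. Moments Above Two

**Theorem 3 (Guaranteed Moment Index).** *Let Assumptions 1 and 2 hold. There is a $c>0$, depending only on the plant, such that for every $\mu\ge0$,*
$$\kappa(\mu)\ge2+\frac c{\sqrt{1+\mu}}.$$

*Proof.* Let $z\in\mathcal Z$ correspond to $u^\mu$. Fix a time $0\le\tau<N$, a level $T>0$ and an exponent $\eta\in(0,1]$. We use the bounded adapted weights
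$$\omega_t=\rho_t^\eta,\qquad\rho_t=\lambda^{|t-\tau|}\min\{M_t,T\}.$$

*Step a) The correction is small.* We have $\rho_{t-1}\le\lambda^{-2}\rho_t$, so $\omega_iM_i\le\lambda^{-3(t-i)}\omega_tM_t$ for $i\le t$.

Suppose that $M_{t-1}>0$, and let $q=\rho_{t-1}/\rho_t\in(0,\lambda^{-2}]$. We claim that $M_{t-1}\le\lambda^{-2}qM_t$. If $M_{t-1}\le M_t$, then $q\ge\lambda M_{t-1}/M_t$, because $\min\{m,T\}/m$ is nonincreasing in $m$. Otherwise, $q\ge\lambda\ge\lambda^2M_{t-1}/M_t$. This proves the claim.

For $q\le1$ we have $q|1-q^\eta|\le\eta q\ln(1/q)\le\eta$. For $q>1$ we have $q|1-q^\eta|\le\eta q(q-1)\le\eta\lambda^{-4}$. Therefore
$$|\omega_t-\omega_{t-1}|M_{t-1}\le\lambda^{-2}q\,|1-q^\eta|\,\omega_tM_t\lesssim\eta\,\omega_tM_t .$$
The resulting bound is trivial if $M_{t-1}=0$. Lemma 2 now provides $\varphi\in\mathcal Z$ with
$$|\varphi_t-\omega_tz_t|\lesssim\eta\,\omega_tM_t,\qquad|\varphi_t|\lesssim\omega_tM_t.\tag{14}$$

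*Step b) The weighted cost controls the envelope.* Define the finite sums
$$\Sigma_1=\sum_t\mathbb E\,\omega_tM_t^2,\qquad\Sigma_2=\sum_t\mathbb E\,\omega_tz_t'H_tz_t .$$
Either $M_t=h_t$, or else $M_t=\lambda M_{t-1}$ and then $\omega_t\le\lambda^{-1}\omega_{t-1}$. In both cases,
$$\omega_tM_t^2\le\lambda\,\omega_{t-1}M_{t-1}^2+\omega_th_t^2.$$
Since $h_t^2\le z_t'H_tz_t$, summation gives $(1-\lambda)\Sigma_1\le\Sigma_2$.

*Step c) Testing optimality.* Inserting $\varphi$ into (3), we obtain
$$\Sigma_2=-\sum_t\mathbb E(\varphi_t-\omega_tz_t)'H_tz_t-\sum_t\mathbb E\,\varphi_t'b_t .$$
Note that $|H_tz_t|\lesssim\sqrt{1+\mu}\,(z_t'H_tz_t)^{1/2}$. By (14) and Cauchy–Schwarz, the first sum has absolute value $\lesssim\eta\sqrt{1+\mu}\,\sqrt{\Sigma_1\Sigma_2}$. By Step b), there is thus a plant constant $c_1\ge1$ such that
$$\Sigma_2\le c_1\eta\sqrt{1+\mu}\;\Sigma_2+c_1(1+\mu)\sum_t\mathbb E\,\omega_tM_t .$$
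Choose $\eta=1/(2c_1\sqrt{1+\mu})$. Then
$$\Sigma_1\le D\sum_t\mathbb E\,\omega_tM_t,\qquad D=\frac{2c_1(1+\mu)}{1-\lambda}.$$
Distinguishing the cases $M_t\ge2D$ and $M_t<2D$, we find
$$D\omega_tM_t\le\tfrac12\omega_tM_t^2+\tfrac12\lambda^{\eta|t-\tau|}(2D)^{2+\eta}.$$
Hence $\Sigma_1\le2(2D)^{2+\eta}/(1-\lambda^\eta)$. This bound does not depend on $T$, $\tau$ or $N$.

Keep only the term $t=\tau$ and let $T\to\infty$. By monotone convergence, $\mathbb EM_\tau^{2+\eta}$ obeys the same bound. Since $|x_{\tau+1}|\lesssim1+M_\tau$, the result follows. ∎

### C. Restoring Bounded States

**Theorem 4 (Truncation of Policies).** *Let Assumptions 1 and 2 hold. There is a plant constant $c_2$ with the following property. Let $\bar J\ge1$ and $T\ge2$, and let $u$ be any policy with $J(u)\le\bar JN$. Then some policy $\tilde u$ satisfies $|\tilde x_t|\le c_2T$ almost surely for all $t$, and*
$$\sqrt{J(\tilde u)}\le\sqrt{J(u)}+c_2\frac{\sqrt{\bar JN}}{\ln T},\qquad\sqrt{J_R(\tilde u)}\le\sqrt{J_R(u)}+c_2\frac{\sqrt{\bar JN}}{\ln T}.$$

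*Proof.* Let $z=f-f^\circ$. The reference trajectory is bounded, so $\sum_t\mathbb Eh_t^2\lesssim\bar JN$. Since $M_t^2\le\lambda^2M_{t-1}^2+h_t^2$, we also have
$$\sum_t\mathbb EM_t^2\lesssim\bar JN.\tag{15}$$
Define
$$\omega_t=\begin{cases}1,&M_t\le\sqrt T,\\ 2-2\ln M_t/\ln T,&\sqrt T<M_t<T,\\0,&M_t\ge T.\end{cases}$$
Take $\varphi$ from Lemma 2, and let $\tilde u$ be the policy corresponding to $f^\circ+\varphi$.

If $M_{t-1}>T/\lambda$, then $\omega_{t-1}=\omega_t=0$. Hence $|\omega_t-\omega_{t-1}|M_{t-1}\le T/\lambda$ always holds. Also, $\omega_t|z_t|\lesssim T$. By (13), $|\varphi_t|\lesssim T$, which proves the state bound.

If $M_{t-1}>0$, put $q=M_{t-1}/M_t\in(0,1/\lambda]$. Then
$$|\omega_t-\omega_{t-1}|M_{t-1}\le\frac{2q|\ln q|}{\ln T}M_t\lesssim\frac{M_t}{\ln T}.$$
By (13), (15) and Young's convolution inequality,
$$\sum_t\mathbb E|\varphi_t-\omega_tz_t|^2\lesssim\frac{\bar JN}{(\ln T)^2}.\tag{16}$$

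Let $\Psi$ be either functional in part 2) of Proposition 1. Its formula makes sense for any square-integrable sequence. We have $f_t^\circ+\omega_tz_t=\omega_tf_t+(1-\omega_t)f_t^\circ$, and $|\Lambda_tf_t^\circ+\beta_t|\lesssim1$. Pointwise convexity, Chebyshev's inequality and (15) therefore give
$$\Psi(f^\circ+\omega z)-\Psi(f)\lesssim\sum_t\mathbb P(M_t>\sqrt T)\lesssim\bar JN/T.$$
By Minkowski's inequality and (16),
$$\sqrt{\Psi(f^\circ+\varphi)}-\sqrt{\Psi(f^\circ+\omega z)}\lesssim\sqrt{\bar JN}/\ln T.$$
The last two bounds and $\sqrt T\ge\ln T$ complete the proof. ∎

**Corollary 1 (Sharpness).** *Already for plant (4), the gain $c/\sqrt{1+\mu}$ in Theorem 3 cannot be replaced by one of larger order as $\mu\to\infty$. Likewise, the factor $1/\ln T$ in the risk bound of Theorem 4 cannot be replaced by one of smaller order as $T\to\infty$.*

*Proof.* The first claim follows from Theorem 2.

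For the second, let $T$ be large, $\epsilon=1/(8\log_2T)$ and $N\ge\epsilon^{-2}$. Let $u$ be the policy in part 2) of Theorem 1, so that we may take $\bar J\lesssim1/\epsilon$. By part 1), any policy with risk at most $4\epsilon N$ reaches states of size $\gtrsim\epsilon2^{1/(4\epsilon)}=\epsilon T^2$. For large $T$, this exceeds any fixed multiple of $T$. Every policy $\tilde u$ with $|\tilde x_t|\le c_2T$ therefore satisfies
$$\sqrt{J_R(\tilde u)}-\sqrt{J_R(u)}\ge\sqrt{\epsilon N}\gtrsim\sqrt{\bar JN}/\ln T.\qquad∎$$

## V. Numerical Values and Discussion

The table evaluates the formulas of Theorem 2 for plant (4).

| Multiplier $\mu$ | $1.5$ | $4.5$ | $9$ | $22.5$ | $285$ |
|---|---|---|---|---|---|
| Gain $g$ after an inconclusive reading | $1$ | $4/3$ | $3/2$ | $5/3$ | $19/10$ |
| Moment index $\kappa(\mu)$ | $\infty$ | $4.82$ | $3.42$ | $2.71$ | $2.16$ |

Increasing the risk aversion makes the tails heavier. At $\mu=9$, the fourth moment of the state already grows at least like $(81/64)^t$, although the noise and the uncontrolled state are bounded.

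Two separate effects are present. The unbounded variance in Theorem 2 comes from exact optimization, and Theorem 4 removes it at an arbitrarily small loss per step. The exponential variance in Theorem 1 comes from the constraint itself. No change of objective, algorithm or controller class removes it.

Neither effect contradicts [1] or [2]. In their stability results, the conditional covariance of the prediction error is deterministic. In plant (4) it switches with $\theta_t$, and so does the feedback gain.

## VI. Conclusion and Future Work

Under partial observations, a small predictive variance can force an exponentially large true variance, even with bounded i.i.d. noise. For stabilizable and detectable plants with bounded noise, the moment index that the optimal controller can guarantee is $2+\Theta(\mu^{-1/2})$ for large $\mu$. Bounded states can always be restored, at a sharp logarithmic rate.

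Plant (4) is tuned to a critical point: the probability $1/4$ of an inconclusive reading exactly offsets the squared amplification $2^2$. We have not characterized the plants for which the moment index is finite, nor identified the best constant in Theorem 3. It would also be useful to find a tractable modification of the constraint that accounts for estimation errors without rewarding predictable growth.

## Appendix: Proof of Proposition 1

*Step a).* Let $\delta_t=x_t-\hat x_t$, with $\hat x_0=x_0$. Choose $L$ such that $A-LC$ is stable, and define
$$\check x_1=Ax_0+Bu_0,\qquad\check x_{t+1}=A\check x_t+Bu_t+L(y_t-C\check x_t),\quad t\ge1.$$
The error $\Delta_t=x_t-\check x_t$ obeys $\Delta_1=w_1$ and $\Delta_{t+1}=(A-LC)\Delta_t+w_{t+1}-Lv_t$. It is thus bounded and does not depend on the policy. Since $\check x_t$ is $\mathcal F_{t-1}$-measurable, $\delta_t=\Delta_t-\mathbb E(\Delta_t\mid\mathcal F_{t-1})$ has the same two properties.

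Take $u_t^\circ=K\hat x_t^\circ$, with $A+BK$ stable. Then $x_{t+1}^\circ=(A+BK)x_t^\circ-BK\delta_t+w_{t+1}$, so $x^\circ$ and $f^\circ$ are bounded. For any policy, $\chi_t=x_t-x_t^\circ=\hat x_t-\hat x_t^\circ$ obeys the noiseless dynamics with input $\alpha_t=u_t-u_t^\circ$. This proves part 1).

*Step b).* Let $\zeta_t=\delta_t'Q\delta_t-\mathbb E(\delta_t'Q\delta_t\mid\mathcal F_{t-1})$. Substituting $x_t=\hat x_t+\delta_t$ gives
$$J=x_0'Qx_0+\sum_{t=0}^{N-1}\mathbb E\big\{|Q^{1/2}(\hat x_{t+1}+\delta_{t+1})|^2+|R^{1/2}u_t|^2\big\},$$
$$J_R=\sum_{t=0}^{N-1}\mathbb E\big(2\delta_{t+1}'Q\hat x_{t+1}+\zeta_{t+1}\big)^2.$$
This proves part 2).

*Step c).* Let $W_t=\mathbb E(\delta_{t+1}\delta_{t+1}'\mid\mathcal F_t)$. Conditioning each term on $\mathcal F_t$ shows that $J+\mu J_R$ equals a constant plus $\sum_t\mathbb E(z_t'H_tz_t+2b_t'z_t)$, where
$$H_t=\mathrm{diag}(Q+4\mu QW_tQ,\ R),\qquad b_t=H_tf_t^\circ+\big(2\mu Q\,\mathbb E(\delta_{t+1}\zeta_{t+1}\mid\mathcal F_t),\ 0\big).$$
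The bounds on $H_t$ and $b_t$ follow from Step a). The Lagrangian is continuous on the Hilbert space of policies, and it is strongly convex because $R\succ0$. It therefore has a unique minimizer, and (3) is its first-order condition. ∎
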